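\documentclass{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\pll}{\mathbin{\|}}
\newcommand{\Dlpa}{\ensuremath{\mathsf{DL\text{-}PA}}}
\newcommand{\DlpaPll}{\ensuremath{\mathsf{DL\text{-}PA}^{\|}}}
\newcommand{\m}{\mathsf m}
\newcommand{\mU}{\mathsf u}
\newcommand{\mV}{\mathsf v}
\newcommand{\Rd}{\mathsf{Rd}}
\newcommand{\Wr}{\mathsf{Wr}}
\newcommand{\V}{\mathsf V}
\newcommand{\rp}{\mathtt r{+}}
\newcommand{\rn}{\mathtt r{-}}
\newcommand{\wpl}{\mathtt w{+}}
\newcommand{\wn}{\mathtt w{-}}
\newcommand{\etest}{?\!\!?}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ops}{\mathsf{ops}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\pis}{\mathsf{is}}
\newcommand{\pset}{\mathsf{set}}
\newcommand{\whole}{\mathsf{whole}}

\title{Recursion and Resource Separation in Dynamic Logic of Propositional Assignments}
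\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We add recursive procedures, without recursion through tests, to the dynamic logic of propositional assignments with separating parallel composition of Boudou, Herzig and Troquard.
Model checking and satisfiability remain PSPACE complete under two restrictions: recursive calls, which may be freely composed in parallel, are sequenced with one another or iterated only under a guard; and there are at most logarithmically many variables on which a recursive thread both acquires and releases access rights.
Dropping either restriction makes both problems EXPTIME complete.
Under the first restriction we determine the complexity for each of the sixteen sets of operations on access rights.
\end{abstract}

\section{Introduction}

Recursion and parallelism are both hard to accommodate in Propositional Dynamic Logic.
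A single context-free program can make the logic undecidable~\cite{HPS83}, and reachability is undecidable for recursive threads that synchronise, even over finite data~\cite{Ram00}.
Already for sequential programs over boolean variables, recursion raises the complexity of reachability from PSPACE to EXPTIME~\cite{GY13}.

In Dynamic Logic of Propositional Assignments \Dlpa~\cite{BHT13}, an atomic program sets a variable to true or to false.
Its model checking and satisfiability problems are PSPACE complete~\cite{BHST14}.
Boudou, Herzig and Troquard~\cite{BHT21} extended it to a logic \DlpaPll{} whose parallel composition follows Concurrent Separation Logic~\cite{OH07}.
A state records which variables may be read and written, and a fork distributes these rights between two threads in a way that excludes races.
They proved that both problems are still PSPACE complete.
Their proof gives every occurrence of $\pll$ its own copies of the variables.
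It therefore depends on the nesting of forks being bounded by the program text.

We here extend their complexity theorem to programs that fork recursively, for which this nesting can be exponentially deep.
Compare the procedures
\[
X := \alpha\cup\big(\beta;(X;X);\gamma\big)
\qquad\text{and}\qquad
Y := \alpha\cup\big(\beta;(Y\pll Y);\gamma\big).
\]
Both generate binary trees of calls, so one may expect both kinds of recursion to simulate alternation and to lead to EXPTIME.
Separation can prevent this for the second kind, for two reasons.
\begin{enumerate}
\item A fork partitions the writable variables. One of the two threads thus receives at most half of them.
\item A thread without writable variables cannot change the valuation, and its descendants can only lose read access. A line of such descendants meets only polynomially many different states.
\end{enumerate}
Both arguments fail when a thread grants itself a right and gives it back before the join, as \DlpaPll{} allows.
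We then say that the thread \emph{toggles} the variable.
It turns out that toggling is the only obstacle, and that its cost can be measured.

We work with \emph{fork-join} declarations of procedures.
Roughly, two recursive calls may always be put in parallel; but when they are put in sequence, one of them must run beside a thread that claims a writable, untoggled variable, and the same goes for a call under a Kleene star.
Recursive calls inside tests are excluded throughout.
Let $L$ be the length of the input, and let $k$ be the largest number of variables toggled by the recursive threads of a non-linear group of mutually recursive procedures.
We prove the following for both model checking and satisfiability.
\begin{itemize}
\item For fork-join declarations, space $O(8^kL^5)$ suffices. The problems are thus PSPACE complete when $k=O(\log L)$ (Theorem~\ref{th:main}), and there is then a polynomial translation into \Dlpa{} (Theorem~\ref{th:trans}). The complexity theorem of~\cite{BHT21} is the case without procedures, in which $k=0$.
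\item Without the fork-join condition, or without the bound on $k$, the problems are EXPTIME complete (Theorem~\ref{th:exp}).
\item For fork-join declarations, eight of the sixteen sets of operations on rights yield PSPACE completeness and the other eight yield EXPTIME completeness (Theorem~\ref{th:dich}).
\item The factor $8^k$ cannot be replaced by $2^{o(k)}$ unless everything decidable in time $2^{O(N)}$ is decidable in space $2^{o(N)}$ (Theorem~\ref{th:opt}).
\end{itemize}
The main step is to show that separation bounds the Strahler number of smallest execution trees.
That such a bound makes non-linear recursion behave like linear recursion is well known~\cite{AGT03,EKL10,ELS14}.

We proceed as follows.
Section~\ref{sec:models} recalls the models of \DlpaPll.
Sections~\ref{sec:lang} and~\ref{sec:sem} introduce procedures and interpret them.
Section~\ref{sec:dim} bounds the Strahler number, Section~\ref{sec:upper} derives the space bound, and Section~\ref{sec:lower} contains the hardness results.
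Related work is discussed in Section~\ref{sec:concl}.

\section{Models, Splitting and Merging}\label{sec:models}

Models and the two operations on them are those of~\cite{BHT21}.
Fix a countable set $\mathbb P$ of propositional variables.
A \emph{model} $\m=\tup{\Rd,\Wr,\V}$ consists of three subsets of $\mathbb P$ with $\Wr\subseteq\Rd$: the readable, the writable and the true variables.
Decorations carry over, so that $\m_1'=\tup{\Rd_1',\Wr_1',\V_1'}$.
The \emph{level} $\lev_\m(p)$ is $2$ if $p\in\Wr$, is $1$ if $p\in\Rd\setminus\Wr$, and is $0$ otherwise.

Suppose that $\Wr_1\cap\Rd_2=\Wr_2\cap\Rd_1=\emptyset$, $\Rd=\Rd_1\cup\Rd_2$ and $\Wr=\Wr_1\cup\Wr_2$. We say that
\begin{itemize}
\item $\m$ \emph{splits} into $\m_1,\m_2$ if moreover $\V=\V_1=\V_2$;
\item $\m_1,\m_2$ \emph{merge} into $\m$ if moreover $\V_1\setminus\Wr=\V_2\setminus\Wr$ and
$\V=(\V_1\cap\Wr_1)\cup(\V_2\cap\Wr_2)\cup(\V_1\cap\V_2)$.
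\end{itemize}
A pair $(\m,\m')$ is \emph{legal} if $\Rd'=\Rd$, $\Wr'=\Wr$ and $\V'\setminus\Wr=\V\setminus\Wr$.
A \emph{fork diagram from $\m$ to $\m'$} consists of two legal pairs $(\m_1,\m_1')$ and $(\m_2,\m_2')$ such that $\m$ splits into $\m_1,\m_2$ and $\m_1',\m_2'$ merge into $\m'$.

\begin{lemma}\label{lem:fork}
Let $\m$ split into $\m_1,\m_2$, and let $(\m_1,\m_1')$ and $(\m_2,\m_2')$ be legal.
Then $\Wr$ is the disjoint union of $\Wr_1$ and $\Wr_2$, and $\m_1',\m_2'$ merge into exactly one model, namely
\[
\m'=\tup{\Rd,\ \Wr,\ (\V\setminus\Wr)\cup(\V_1'\cap\Wr_1)\cup(\V_2'\cap\Wr_2)}.
\]
In particular $(\m,\m')$ is legal.
\end{lemma}
\begin{proof}
We have $\Wr_1\cap\Wr_2\subseteq\Wr_1\cap\Rd_2=\emptyset$.
By legality, $\m_i'$ has the rights of $\m_i$, and both $\V_1'$ and $\V_2'$ agree with $\V$ outside $\Wr$.
So the merge is defined, and $(\V_1'\cap\V_2')\setminus\Wr=\V\setminus\Wr$.
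The rest of $\V_1'\cap\V_2'$ is contained in $(\V_1'\cap\Wr_1)\cup(\V_2'\cap\Wr_2)$.
\qed
\end{proof}

\section{Language}\label{sec:lang}

We add procedure names $X,Y,\dots$ to the grammar of \DlpaPll:
\begin{align*}
\varphi &::= p\mid\top\mid\lnot\varphi\mid\varphi\lor\varphi\mid\tup\pi\varphi,\\
\pi &::= {+}p\mid{-}p\mid\rp p\mid\rn p\mid\wpl p\mid\wn p\mid\varphi?\mid\varphi\etest
\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*\mid\pi\pll\pi\mid X.
\end{align*}
The programs $\rp p$, $\rn p$, $\wpl p$, $\wn p$ are the \emph{rights operations} on $p$, of \emph{kinds} $\rp$, $\rn$, $\wpl$, $\wn$.
The formula $[\pi]\varphi$ stands for $\lnot\tup\pi\lnot\varphi$.
As in~\cite{BHT21}, $\mathtt w_p$ stands for $\tup{{+}p}\top$ and $\mathtt r_p$ for $\tup{p\etest}\top\lor\tup{\lnot p\etest}\top$.
They will express that $p$ is writable and readable, respectively.

A \emph{declaration} $\Delta$ assigns a \emph{body} $\Delta(X)$ to each of finitely many names, including all names that occur in the bodies.
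Draw an edge from $X$ to $Y$ when $Y$ occurs in $\Delta(X)$.
The strongly connected components of this graph are the \emph{components} of $\Delta$; the other components reachable from a component are \emph{lower} than it.
A \emph{recursive call} is an occurrence of $Y$ in $\Delta(X)$ with $X$ and $Y$ in the same component.
We always require that no recursive call lies inside a test. Tests may mention names of lower components.

An \emph{instance} is a declaration $\Delta$ together with a formula $\varphi$ whose names are declared.
We write $L$ for its length, $Q$ for the set of its variables, and $n=|Q|\le L$.

By a subprogram we always mean an occurrence.
A subprogram of a body is \emph{open} if it contains a recursive call, and \emph{closed} otherwise.
An \emph{open branch} is an open argument of $\pll$.
A component is \emph{linear} if its bodies contain no open $\pi^*$, and no $\pi_1;\pi_2$ or $\pi_1\pll\pi_2$ with both arguments open.

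The set $\ops(\pi)$ collects the rights operations that the thread running $\pi$ may itself perform.
These sets are the least solution of
\[
\ops(\pi_1;\pi_2)=\ops(\pi_1\cup\pi_2)=\ops(\pi_1)\cup\ops(\pi_2),
\]
\[
\ops(\pi^*)=\ops(\pi),\qquad\ops(X)=\ops(\Delta(X)),
\]
where $\ops(\alpha)=\{\alpha\}$ for a rights operation $\alpha$, and where $\ops$ is empty on ${+}p$, ${-}p$, tests and parallel compositions.

\begin{definition}
The \emph{opposite pairs} of kinds are $\{\rp,\rn\}$, $\{\wpl,\wn\}$ and $\{\wpl,\rn\}$.
A program $\pi$ \emph{toggles} $p$ if $\ops(\pi)$ contains operations on $p$ of both kinds of an opposite pair.
For a component $C$, let $K_C$ be the set of variables toggled by some open branch in the bodies of $C$.
The \emph{toggle number} $k$ of an instance is the maximum of $|K_C|$ over its non-linear components, and is $0$ if there are none.
\end{definition}

\begin{definition}
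An open branch in a body of $C$ is \emph{guarded} if the other argument of the same $\pll$ has the form
$(\mathtt w_{q_1}\lor\dots\lor\mathtt w_{q_j})?;\sigma$ with $q_1,\dots,q_j\notin K_C$.
A recursive call is \emph{guarded} if it lies in a guarded branch.
A subprogram is \emph{exposed} if it contains a recursive call that is not guarded.
A declaration, or an instance, is \emph{fork-join} if no body contains
\begin{enumerate}
\item a subprogram $\pi_1;\pi_2$ with both $\pi_1$ and $\pi_2$ exposed, or
\item a subprogram $\pi^*$ with $\pi$ exposed.
\end{enumerate}
\end{definition}

The toggle number and the fork-join property can be computed in polynomial time.
Every \DlpaPll{} formula is a fork-join instance with $k=0$, whatever rights operations it contains.
The same holds for every instance whose components are all linear.

\begin{example}
Let $\mathsf{inc}$ be a \Dlpa{} program that increments the binary counter $p_1\dots p_n$ and fails on overflow. The declaration
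\[
X:=\Big(\bigwedge_i\lnot\mathtt w_{p_i}\Big)?\ \cup\
\Big(\Big(\bigwedge_i\mathtt w_{p_i}\Big)?;\Big(\Big(\bigwedge_i p_i\Big)?\cup\big(\mathsf{inc};(X\pll X)\big)\Big)\Big)
\]
is fork-join with $k=0$.
Start it with a writable counter of value zero.
Every fork must pass the entire counter to one thread, so every execution has $2^n-1$ nested forks.
Unfolding $X$ and then applying the translation of~\cite{BHT21} would take exponential space.
\end{example}

\begin{example}
Let $\mathsf{own}=(\mathtt w_{p_1}\lor\dots\lor\mathtt w_{p_n})?$ and let $\alpha,\beta,\gamma$ be \Dlpa{} programs. The divide-and-conquer procedure
\[
Y:=\alpha\cup\Big(\beta;\big((\mathsf{own};Y)\pll(\mathsf{own};Y)\big);\gamma\Big)^*
\]
performs any number of rounds of recursive calls.
Both calls are guarded, so the declaration is fork-join, again with $k=0$.
\end{example}

\section{Semantics}\label{sec:sem}

Apart from names, the interpretation is that of~\cite{BHT21}.
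We have $\m\models p$ iff $p\in\V$; the boolean connectives are classical; and $\m\models\tup\pi\varphi$ iff $\m\sem\pi\m'$ and $\m'\models\varphi$ for some $\m'$.
The operators $;$, $\cup$ and $^*$ denote composition, union and reflexive transitive closure.
In the remaining cases, $\m\sem\pi\m'$ holds under the following conditions.
\begin{center}
\begin{tabular}{l@{\qquad}l}
${+}p$ & $p\in\Wr$ and $\m'=\tup{\Rd,\Wr,\V\cup\{p\}}$\\
${-}p$ & $p\in\Wr$ and $\m'=\tup{\Rd,\Wr,\V\setminus\{p\}}$\\
$\rp p$ & $\m'=\tup{\Rd\cup\{p\},\Wr,\V}$\\
$\rn p$ & $\m'=\tup{\Rd\setminus\{p\},\Wr\setminus\{p\},\V}$\\
$\wpl p$ & $\m'=\tup{\Rd\cup\{p\},\Wr\cup\{p\},\V}$\\
$\wn p$ & $\m'=\tup{\Rd,\Wr\setminus\{p\},\V}$\\
$\varphi?$ & $\m'=\m$ and $\m\models\varphi$\\
$\varphi\etest$ & $\m'=\m$ and $\tup{\Rd,\Wr,U}\models\varphi$ for all $U$ with $U\cap\Rd=\V\cap\Rd$\\
$\pi_1\pll\pi_2$ & some fork diagram from $\m$ to $\m'$ has $\m_1\sem{\pi_1}\m_1'$ and $\m_2\sem{\pi_2}\m_2'$
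\end{tabular}
\end{center}

Names are interpreted one component at a time, lower components first.
At \emph{stage} $0$ the names of the component denote the empty relation.
At stage $j+1$ the name $X$ denotes what $\Delta(X)$ denotes at stage $j$.
Finally, $\sem X$ is the union over all stages.
The operators $;$, $\cup$, $^*$ and $\pll$ are monotone and commute with unions of increasing chains.
We thus obtain the least solution of the equations $\sem X=\sem{\Delta(X)}$, and every execution of an open subprogram is present at some stage.
By \emph{semantic induction} we mean induction on components, then on stages, then on the structure of expressions.

Let $\m\cap Q=\tup{\Rd\cap Q,\Wr\cap Q,\V\cap Q}$.
There are $6^n$ models of this form, which we call \emph{$Q$-models}.
The \emph{$Q$-semantics} is obtained by replacing $\mathbb P$ by $Q$ in the above definitions.
The next lemma carries~\cite[Lemma~1]{BHT21} over to procedures.

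\begin{lemma}\label{lem:local}
Let $\psi$ and $\pi$ occur in the instance.
Then $\m\models\psi$ iff $\m\cap Q$ satisfies $\psi$ in the $Q$-semantics.
Moreover, $\m\sem\pi\m'$ iff $\m$ and $\m'$ agree outside $Q$ and $\pi$ relates $\m\cap Q$ to $\m'\cap Q$ in the $Q$-semantics.
\end{lemma}
\begin{proof}
By semantic induction. Only two cases are not immediate.
For $\psi\etest$, the valuations $U$ quantified over at $\m$ restrict exactly to those quantified over at $\m\cap Q$.

For $\pi_1\pll\pi_2$, a fork diagram restricts to a fork diagram of $Q$-models. If its two threads change nothing outside $Q$, then $\m$ and $\m'$ agree outside $Q$ by Lemma~\ref{lem:fork}.
Conversely, take a diagram from $\m\cap Q$ to $\m'\cap Q$.
Outside $Q$, give its four models the valuation of $\m$, give $\m_1,\m_1'$ the rights of $\m$, and give $\m_2,\m_2'$ no rights.
This is a diagram from $\m$ to $\m'$, and the induction hypothesis applies to both threads.
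\qed
\end{proof}

\emph{Model checking} asks whether $\m\models\varphi$, given an instance and $\m\cap Q$.
\emph{Satisfiability} asks whether such an $\m$ exists.
By Lemma~\ref{lem:local} we may use the $Q$-semantics from now on.

The last lemma of this section explains the choice of the opposite pairs.
Without them, a thread cannot undo a change of level.

\begin{lemma}\label{lem:toggle}
Suppose that $\rho$ does not toggle $p$. There is a preorder $\leadsto$ on models such that
\begin{enumerate}
\item $\m\sem\pi\m'$ implies $\m\leadsto\m'$ whenever $\ops(\pi)\subseteq\ops(\rho)$;
\item if $\m\leadsto\mU\leadsto\m'$ and $(\m,\m')$ is legal, then $\lev_\mU(p)=\lev_\m(p)$, and if moreover $p\notin\Wr$ then $p$ has the same truth value in $\mU$ as in $\m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The kinds of the operations on $p$ in $\ops(\rho)$ include no opposite pair. Hence they all belong to one of the sets
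\[
\{\rp,\wpl\},\qquad\{\rn,\wn\},\qquad\{\rp,\wn\}.
\]
Choose such a set, and order the levels, respectively, by
\[
0\prec1\prec2,\qquad2\prec1\prec0,\qquad0\prec2\prec1.
\]
The operations $\wpl p$ and $\rn p$ set the level to $2$ and $0$.
The only change made by $\rp p$ is from $0$ to $1$, and the only change made by $\wn p$ is from $2$ to $1$.
So no member of $\ops(\rho)$ decreases the level of $p$ in the chosen order.

Let $\m\leadsto\m'$ if either $\lev_\m(p)\prec\lev_{\m'}(p)$, or both levels are $2$, or $p$ has the same level and the same truth value in both models.
This is a preorder.
It satisfies item~2 because legality gives $\lev_\m(p)=\lev_{\m'}(p)$.

Item~1 follows by semantic induction.
It holds for the members of $\ops(\rho)$, which change no truth value.
It holds for tests and for assignments to other variables, and it holds for ${+}p$ and ${-}p$ because they require level $2$.
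It holds for every parallel composition, whatever its arguments, since that relates only legal pairs (Lemma~\ref{lem:fork}).
The cases of $;$, $\cup$ and $^*$ use reflexivity and transitivity, and the case of a name uses $\ops(X)=\ops(\Delta(X))$.
\qed
\end{proof}

\section{Bounding Recursion via Separation}\label{sec:dim}

In this section $C$ is a component whose bodies contain a recursive call, and $K=K_C$.
Every body of $C$ is then open.
We represent executions as trees and bound the extent to which these trees branch.

\subsection{Derivations}

A \emph{goal} is a triple $(\pi,\m,\m')$ where $\pi$ is a subprogram of a body of $C$.
We call $\m$ its \emph{initial model}.
The goal is open or closed according as $\pi$ is, and it is \emph{true} if $\m\sem\pi\m'$.
Table~\ref{tab:rules} lists rules for deriving open goals.
A rule instance is \emph{admissible} if its conclusion is open and its closed premises are true.
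A \emph{derivation} is a finite tree of open goals in which each node is the conclusion of a specified admissible instance and has one child for each open premise of that instance.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
rule & conclusion & premises\\\hline
call & $(Y,\m,\m')$ & $(\Delta(Y),\m,\m')$\\
choice & $(\pi_1\cup\pi_2,\m,\m')$ & $(\pi_i,\m,\m')$, for one $i\in\{1,2\}$\\
seq & $(\pi_1;\pi_2,\m,\m')$ & $(\pi_1,\m,\mU)$, $(\pi_2,\mU,\m')$\\
stop & $(\pi^*,\m,\m)$ & none\\
loop & $(\pi^*,\m,\m')$ & $(\pi,\m,\mU)$, $(\pi^*,\mU,\m')$\\
fork & $(\pi_1\pll\pi_2,\m,\m')$ & $(\pi_1,\m_1,\m_1')$, $(\pi_2,\m_2,\m_2')$
\end{tabular}
\medskip
\caption{Rules for open goals. In the last rule, $(\m_1,\m_1')$ and $(\m_2,\m_2')$ must form a fork diagram from $\m$ to $\m'$.}
\label{tab:rules}
\end{table}

\begin{lemma}\label{lem:deriv}
An open goal is true if and only if it has a derivation.
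\end{lemma}
\begin{proof}
Every rule preserves truth.
Conversely, a true open goal holds at some stage.
We argue by induction on this stage, then on the program, and for $\pi^*$ on the number of iterations.
In each case the semantic clause provides an admissible instance whose open premises are covered by the induction hypothesis. For the call rule it is the stage that decreases.
\qed
\end{proof}

In particular, all premises used in a derivation are true.
The next lemma says that, outside $K$, a thread created by a fork still has its initial rights when it forks in turn.

\begin{lemma}\label{lem:thread}
Consider a downward path in a derivation from a premise $(\rho,\m,\m')$ of a fork rule to a goal with initial model $\mU$.
Suppose that no edge of the path belongs to a fork rule.
Then every $p\notin K$ satisfies $\lev_\mU(p)=\lev_\m(p)$, and every $p\notin K\cup\Wr$ has the same truth value in $\mU$ as in $\m$.
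\end{lemma}
\begin{proof}
Let $p\notin K$. Since $\rho$ is an open branch, it does not toggle $p$. Take $\leadsto$ from Lemma~\ref{lem:toggle}.
We claim that every goal $(\tau,\mV,\mV')$ on the path satisfies
\[
\ops(\tau)\subseteq\ops(\rho),\qquad\m\leadsto\mV,\qquad\mV'\leadsto\m'.
\]
This holds for the first goal, and is clearly preserved by call and choice.
For seq and loop, both premises are true and the sets $\ops$ of their programs are included in $\ops(\tau)$.
So their intermediate model $\mV''$ satisfies $\mV\leadsto\mV''\leadsto\mV'$, and the claim passes to either premise.

The last goal $(\tau,\mU,\mU')$ is true, so $\m\leadsto\mU\leadsto\mU'\leadsto\m'$.
The pair $(\m,\m')$ belongs to a fork diagram and is therefore legal. Item~2 of Lemma~\ref{lem:toggle} concludes the proof.
\qed
\end{proof}

\subsection{The Dimension of Smallest Derivations}

A \emph{marking} of a derivation selects, at each node with two children, one of the two outgoing edges. The selected edges are \emph{light}.
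A derivation has \emph{dimension at most $j$} if, for some marking, every path from the root to a leaf has at most $j$ light edges.
The least such $j$ is the Strahler number of the tree~\cite{ELS14}.
Put
\[
d=3\cdot8^k(n+1)L.
\]

\begin{lemma}\label{lem:dim}
In a fork-join instance, if $X\in C$ and $\m\sem X\m'$, then $(\Delta(X),\m,\m')$ has a derivation of dimension at most $d$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:deriv} there is a derivation. Take one with the fewest nodes.
No goal occurs twice on a path, for otherwise the upper subtree could be replaced by the lower one.
If $C$ is linear then no node has two children and we are done.
So assume that $C$ is not linear, whence $|K|\le k$.

The \emph{weight} $\wt(g)$ of a goal $g$ is the number of variables outside $K$ that are writable in its initial model.
By Lemma~\ref{lem:fork}, the weight of the conclusion of a fork rule is the sum of the weights of its two premises.
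At nodes with two children we choose the light edge as follows:
\begin{itemize}
\item for fork, an edge to a child of least weight;
\item for seq, an edge to a child whose program is not exposed;
\item for loop, the edge to the first premise, whose program is not exposed.
\end{itemize}
The last two items rely on the fork-join condition.

Fix a path from the root to a leaf.
Let $(f_1,b_1),\dots,(f_r,b_r)$ be its edges that belong to fork rules, from top to bottom, with $f_i$ the conclusion and $b_i$ the premise.
Lemma~\ref{lem:thread}, applied to the possibly empty path from $b_i$ to $f_{i+1}$, gives
\[
n\ge\wt(f_1)\ge\wt(b_1)=\wt(f_2)\ge\wt(b_2)=\dots\ge\wt(b_r)\ge0.
\]
Call $i$ a \emph{drop} if $\wt(b_i)<\wt(f_i)$. There are at most $n$ drops.
We count the light edges of the path in three groups.

\smallskip\noindent\emph{Fork edges with $\wt(f_i)>0$.}
If such an edge is light then $\wt(b_i)\le\wt(f_i)/2$, so $i$ is a drop.
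This group has at most $n$ light edges.

\smallskip\noindent\emph{Fork edges with $\wt(f_i)=0$.}
The corresponding goals $b_i$ have weight $0$, are pairwise distinct, and form a final segment of $b_1,\dots,b_r$.
Consider their initial models outside $K$.
No variable is writable there.
By Lemma~\ref{lem:thread} and the definition of splitting, the valuation is the same in all of them, and the readable sets form a decreasing chain.
Hence these models have at most $n+1$ different restrictions to $Q\setminus K$.

The two models of each $b_i$ form a legal pair, so they agree outside $K$.
On a variable of $K$, a legal pair can behave in eight ways: two at level $0$, two at level $1$ and four at level $2$.
Finally, there are at most $L$ choices for the program of $b_i$.
This group therefore has at most $8^k(n+1)L$ edges.

\smallskip\noindent\emph{Seq and loop edges.}
Cut the path into segments by deleting its call edges.
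Each segment starts at an entire body.
Each of its edges passes to an immediate subprogram, except for edges to the second premise of a loop rule, which stay at the same subprogram and are not light.
So a segment has at most $L$ light edges.

Consider a segment, other than the last, that has a light seq or loop edge.
It ends at a recursive call lying in a subprogram that is not exposed.
This call therefore lies in a guarded branch.
The segment visits every subprogram containing the call, so it has an edge $(f_i,b_i)$ where the program of $b_i$ is that guarded branch.
The other premise of this fork is true, and its program begins with a test $(\mathtt w_{q_1}\lor\dots\lor\mathtt w_{q_j})?$ on variables outside $K$.
That premise thus has positive weight, and $i$ is a drop.
Different segments give different drops.
Counting the last one, at most $n+1$ segments contribute, and this group has at most $(n+1)L$ light edges.

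\smallskip
The total is at most $n+8^k(n+1)L+(n+1)L\le d$.
\qed
\end{proof}

\section{Complexity via Derivations of Small Dimension}\label{sec:upper}

Derivations may be too large to store, and even too deep to traverse with a stack.
However, the existence of a derivation of dimension at most $j$ is a reachability question, once we can recognise the goals derivable with dimension at most $j-1$.
We use Savitch's algorithm~\cite{Sav70}: reachability in a graph whose vertices are strings of length $s$ can be decided in deterministic space $O(s^2)$, plus the space for one edge test.

\begin{lemma}\label{lem:alg}
Model checking of fork-join instances is in deterministic space $O(8^kL^5)$.
\end{lemma}
\begin{proof}
We describe a recursive procedure $\mathsf{Eval}$ that decides $\m\models\psi$ and $\m\sem\pi\m'$ for the expressions occurring in the instance, open subprograms excepted.
Models and goals take $O(L)$ bits.

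For an expression other than a name, $\mathsf{Eval}$ follows the semantic clause.
It enumerates the boundedly many models or valuations quantified in that clause, or runs Savitch's algorithm in the case of $\pi^*$.
This takes space $O(L^2)$, not counting the invocations on immediate subexpressions.
For a name $X$ whose component has no recursive call, it evaluates $\Delta(X)$.

Now let $X$ belong to a component $C$ with a recursive call.
Let $T_j$ be the set of open goals of $C$ having a derivation of dimension at most $j$, and let $T_{-1}=\emptyset$.
By Lemmas~\ref{lem:deriv} and~\ref{lem:dim}, $\m\sem X\m'$ iff $(\Delta(X),\m,\m')\in T_d$.

Define a graph $G_j$ on open goals.
It has an edge from $g$ to $g'$ if some admissible instance has conclusion $g$ and open premise $g'$, and its other open premise, if there is one, is in $T_{j-1}$.
Call a goal \emph{final} if it is the conclusion of an admissible instance without open premises. Then
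\[
g\in T_j\quad\text{iff}\quad\text{a final goal is reachable from $g$ in $G_j$.}
\]
From left to right, follow the edges that are not light from the root to a leaf; the subtrees attached to this path by light edges have dimension at most $j-1$.
From right to left, attach derivations of dimension at most $j-1$ to the given path and make the attaching edges light.

We decide membership in $T_j$ by enumerating final goals and running Savitch's algorithm on $G_j$.
To test an edge or finality we enumerate rule instances, check closed premises with $\mathsf{Eval}$, and check membership in $T_{j-1}$ recursively.
An index $j\le d$ takes $O(L)$ bits, so each value of $j$ needs space $O(L^2)$.
Membership in $T_d$ is thus decided in space $O(dL^2)=O(8^kL^4)$, not counting the invocations of $\mathsf{Eval}$ on closed subprograms.

In a chain of nested invocations of $\mathsf{Eval}$, each step passes either to a proper subexpression, or from a name to a closed subprogram in a body of its component.
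In the second case, all names in that subprogram belong to lower components.
So no occurrence is met twice, and the chain has length at most $L$.
The total space is $O(8^kL^5)$.
\qed
\end{proof}

This yields our main result.

\begin{theorem}\label{th:main}
Model checking and satisfiability of fork-join instances of length $L$ and toggle number $k$ are decidable in deterministic space $O(8^kL^5)$.
For every constant $a\ge0$, both problems are PSPACE complete on fork-join instances with $k\le a\log L$.
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:alg}; for satisfiability we enumerate the $Q$-models.
Hardness needs neither procedures nor rights operations, and is obtained as for \Dlpa~\cite{BHST14}.
In a closed quantified boolean formula, replace $\exists p$ by $\tup{{+}p\cup{-}p}$ and $\forall p$ by $[{+}p\cup{-}p]$, and conjoin $\mathtt w_p$ for all its variables.
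The given formula is true iff the result holds in $\tup{Q,Q,\emptyset}$, and also iff the result is satisfiable.
\qed
\end{proof}

The polynomial translatability into \Dlpa{} established in~\cite{BHT21} extends to the same class.
Recall that \Dlpa{} has only the programs ${+}p$, ${-}p$, $\varphi?$, $;$, $\cup$ and $^*$, and is interpreted on valuations, with assignments always executable.
As in that paper, regard $\mathtt r_p$ and $\mathtt w_p$ as new variables of \Dlpa{} and put
$\V^+=\V\cup\{\mathtt r_p:p\in\Rd\}\cup\{\mathtt w_p:p\in\Wr\}$.

\begin{theorem}\label{th:trans}
Fix $a\ge0$. From a fork-join instance $(\Delta,\varphi)$ with $k\le a\log L$ one can compute in polynomial time a \Dlpa{} formula $\varphi'$, with auxiliary variables, such that for all $\m$ we have $\m\models\varphi$ iff $\V^+\models\varphi'$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main}, model checking is decided by a deterministic one-tape machine using polynomially many cells.
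Represent each cell, with the control state if the head is on it, by a constant number of fresh variables.
A step of the machine is a program $\mathsf{step}$: the union, over head positions and transitions, of a test on at most three adjacent cells followed by assignments to them.
Let $\mathsf{init}$ assign all fresh variables so that they represent the initial configuration on input $(\Delta,\varphi,\m\cap Q)$. It obtains the $3n$ bits of $\m\cap Q$ by testing $p$, $\mathtt r_p$ and $\mathtt w_p$.
Take $\varphi'=\tup{\mathsf{init};\mathsf{step}^*}\mathsf{acc}$, where $\mathsf{acc}$ says that some cell carries the accepting state.
\qed
\end{proof}

\section{Hardness via Alternating Machines}\label{sec:lower}

We now examine what happens when one of the hypotheses of Theorem~\ref{th:main} is dropped.
A single reduction covers all cases. It is parameterised by a way of storing bits and a way of combining two calls.

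\subsection{Storing Bits}

A \emph{memory} for $h$ bits consists of models $\m_c$, for $c\in\{0,1\}^h$, and programs $\pis(i,b)$ and $\pset(i,b)$, for $1\le i\le h$ and $b\in\{0,1\}$, such that
\begin{align*}
\m_c\sem{\pis(i,b)}\m' &\quad\text{iff}\quad c_i=b\text{ and }\m'=\m_c,\\
\m_c\sem{\pset(i,b)}\m' &\quad\text{iff}\quad\m'=\m_{c[i:=b]}.
\end{align*}
Let $\whole$ be the sequential composition of the programs $\pis(i,0)\cup\pis(i,1)$ for $1\le i\le h$.
The memory is \emph{shareable} if no variable is writable in any $\m_c$ and, whenever $\m_c$ splits into $\m_1,\m_2$ and $\whole$ is executable on $\m_j$, we have $\m_j=\m_c$.

Table~\ref{tab:mem} defines four memories.
There $P=\{p_1,\dots,p_h\}$ and $V_c=\{p_i:c_i=1\}$.
We write $\ell_i^1=p_i$ and $\ell_i^0=\lnot p_i$, as well as $\alpha_i^1={+}p_i$ and $\alpha_i^0={-}p_i$.
The last line uses the $2h$ variables $P'=\{p_{i,b}\}_{i,b}$ and the sets $R_c=\{p_{i,c_i}:1\le i\le h\}$.
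It stores the bits in the read rights alone.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
kinds & $\m_c$ & $\pis(i,b)$ & $\pset(i,b)$\\\hline
none & $\tup{P,P,V_c}$ & $\ell_i^b\etest$ & $\alpha_i^b$\\
$\wpl,\wn$ & $\tup{P,\emptyset,V_c}$ & $\ell_i^b\etest$ & $\wpl p_i;\alpha_i^b;\wn p_i$\\
$\wpl,\rn$ & $\tup{\emptyset,\emptyset,V_c}$ & $\wpl p_i;\ell_i^b\etest;\rn p_i$ & $\wpl p_i;\alpha_i^b;\rn p_i$\\
$\rp,\rn$ & $\tup{R_c,\emptyset,P'}$ & $p_{i,b}\etest$ & $\rn p_{i,1-b};\rp p_{i,b}$
\end{tabular}
\medskip
\caption{Four memories and the kinds of rights operations that they use.}
\label{tab:mem}
\end{table}

\begin{lemma}\label{lem:mem}
Each line of Table~\ref{tab:mem} is a memory, and the last three are shareable.
\end{lemma}
\begin{proof}
A test $\ell\etest$ of a literal succeeds iff the literal is true and its variable is readable. The two conditions on memories follow directly.
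In the third line, $\m_c$ splits only into $\m_c,\m_c$.
In the second and fourth lines, $\m_j$ can differ from $\m_c$ only by lacking a readable variable.
If it lacks $p_i$, respectively $p_{i,c_i}$, then both $\pis(i,0)$ and $\pis(i,1)$ fail on it, and so does $\whole$.
\qed
\end{proof}

\subsection{Combining Calls}

Call a program \emph{neutral} if from each $\m_c$ it can lead only to $\m_c$.
We define a program $A\odot B$ in three settings.
\begin{description}
\item[(S)] The first memory, with $A\odot B=A;B$.
\item[(I)] The first memory, with two more variables $y,z$ that are writable and false in every $\m_c$, and
\[
A\odot B=\big((\lnot y\etest;A;{+}y)\cup(y\etest;\lnot z\etest;{-}y;B;{+}y;{+}z)\big)^*;z\etest;{-}y;{-}z.
\]
\item[(P)] Any of the three shareable memories, with $A\odot B=(\whole;A)\pll(\whole;B)$.
\end{description}

\begin{lemma}\label{lem:and}
In each setting, if $A$ and $B$ are neutral then $A\odot B$ is neutral, and it is executable on $\m_c$ iff both $A$ and $B$ are.
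\end{lemma}
\begin{proof}
Setting (S) is clear.
In (I), the first iteration can only run $A$ on $\m_c$ and set $y$.
The second can only run $B$ on $\m_c$ and set $y$ and $z$, and no third iteration is possible.
The final test forces both iterations, after which $\m_c$ is restored.

In (P), shareability forces both threads to start from $\m_c$, so both $A$ and $B$ must be executable there.
The outcome is $\m_c$ by Lemma~\ref{lem:fork}, since nothing is writable.
Conversely, as nothing is writable, two copies of $(\m_c,\m_c)$ form a fork diagram from $\m_c$ to itself.
\qed
\end{proof}

\subsection{The Reduction and Its Consequences}

Let $\mathrm E=\mathrm{DTIME}(2^{O(N)})$.
By~\cite{CKS81}, every language in $\mathrm E$ is accepted by an alternating Turing machine in space $O(N)$, where $N$ is the length of the input.

\begin{lemma}\label{lem:red}
Fix a language in $\mathrm E$ and one of the above settings.
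From a word of length $N$ one can compute in polynomial time a declaration of a single name $X$ over $O(N)$ variables, and a model $\m$, such that the word is in the language iff $\m\models\tup X\top$.
The only rights operations in the declaration are those of the memory.
In setting \textup{(P)} the declaration is fork-join.
\end{lemma}
\begin{proof}
Take a one-tape alternating machine for the language that uses $O(N)$ cells.
We may assume that each configuration either halts, or is existential or universal with exactly two transitions.
Encode configurations by vectors $c\in\{0,1\}^h$ with $h=O(N)$, using a constant number of bits per cell and recording the control state in the scanned cell.

A \emph{move} $t$ is given by a set of bit positions and two patterns on these positions.
It is the partial map that is defined on the vectors matching the first pattern and overwrites it with the second.
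Exchanging the patterns gives the inverse move $t^{-1}$.
By going through the head positions and the contents of the at most three cells around the head, we compute in polynomial time
\begin{itemize}
\item a set $M_F$ of moves with equal patterns that recognise the accepting configurations;
\item a set $M_\exists$ of moves for the transitions of existential configurations;
\item a set $M_\forall$ of pairs of moves for the two transitions of universal configurations.
\end{itemize}
Let $S_0=\emptyset$. Let $S_{j+1}$ consist of the $c$ such that $t(c)$ is defined for some $t\in M_F$, or $t(c)\in S_j$ for some $t\in M_\exists$, or $t(c),t'(c)\in S_j$ for some $(t,t')\in M_\forall$.
The machine accepts iff its initial configuration $c^0$ belongs to some $S_j$.

For a move $t$, let the program $\widehat t$ check the first pattern with $\pis$ and then write the second with $\pset$.
Thus $\m_c\sem{\widehat t\,}\m'$ iff $t(c)$ is defined and $\m'=\m_{t(c)}$.
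Put $A_t=\widehat t\,;X;\widehat{t^{-1}}$ and declare
\[
X:=\bigcup_{t\in M_F}\widehat t\ \cup\bigcup_{t\in M_\exists}A_t\ \cup\bigcup_{(t,t')\in M_\forall}(A_t\odot A_{t'}).
\]
We claim that, at stage $j$, the name $X$ is neutral and is executable on $\m_c$ iff $c\in S_j$.
This is trivial for $j=0$.
If it holds for $j$, then at stage $j$ each $A_t$ is neutral, and is executable on $\m_c$ iff $t(c)$ is defined and in $S_j$.
The programs $\widehat t$ with $t\in M_F$ are neutral too.
Lemma~\ref{lem:and}, whose proof applies to arbitrary relations in place of $A$ and $B$, now gives the claim for $j+1$.
Hence $\m=\m_{c^0}$ is as required.

In setting (P) the body has no star, and no sequential composition has two open arguments. So the declaration is fork-join.
\qed
\end{proof}

Lemma~\ref{lem:red} also gives a reduction to satisfiability.
It suffices to conjoin $\tup X\top$ with the formulas $p$, $\mathtt r_p$, $\mathtt w_p$, or their negations, that describe $\m$ on the variables of the declaration.
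This adds no rights operation and leaves the declaration unchanged.

\begin{theorem}\label{th:exp}
On arbitrary instances, model checking and satisfiability are EXPTIME complete.
Hardness holds for a single procedure in each of the following classes:
\begin{enumerate}
\item instances without $\pll$, rights operations and $^*$;
\item instances without $\pll$ and rights operations in which no sequential composition has two open arguments;
\item fork-join instances whose rights operations have the kinds of any one fixed opposite pair.
\end{enumerate}
\end{theorem}
\begin{proof}
For membership, tabulate the $Q$-semantics of all expressions, lower components first.
The stages of a component stabilise after at most $L\cdot36^n$ rounds, and a round takes time polynomial in $L$ and $6^n$.
For hardness, recall that by padding $\mathrm E$ contains a language that is EXPTIME complete under polynomial-time reductions.
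Apply Lemma~\ref{lem:red} to it in the settings (S), (I) and (P), respectively.
\qed
\end{proof}

The first two classes have $k=0$, and each of them satisfies one of the two clauses of the fork-join condition.
So neither clause, nor the bound on $k$, can be removed from the PSPACE bound of Theorem~\ref{th:main} unless PSPACE equals EXPTIME.

\begin{theorem}\label{th:dich}
Let $O\subseteq\{\rp,\rn,\wpl,\wn\}$, and consider the fork-join instances all of whose rights operations have kinds in $O$.
Their model checking and satisfiability problems are EXPTIME complete if $O$ includes an opposite pair, and PSPACE complete otherwise.
\end{theorem}
\begin{proof}
The first case follows from Theorem~\ref{th:exp}.
In the second case no program toggles a variable, so $k=0$ and Theorem~\ref{th:main} applies. The hardness proof given there uses no rights operation.
\qed
\end{proof}

The PSPACE cases are the empty set, the four singletons, $\{\rp,\wpl\}$, $\{\rn,\wn\}$ and $\{\rp,\wn\}$.
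Finally, we consider the dependence on $k$.

\begin{theorem}\label{th:opt}
If model checking or satisfiability of fork-join instances is decidable in space $2^{o(k)}L^{O(1)}$, then $\mathrm E\subseteq\mathrm{DSPACE}(2^{o(N)})$.
\end{theorem}
\begin{proof}
In setting (P), Lemma~\ref{lem:red} produces fork-join instances with $k\le n=O(N)$ and $L=N^{O(1)}$.
The assumed algorithm decides them in space $2^{o(N)}$.
\qed
\end{proof}

\section{Discussion and Conclusion}\label{sec:concl}

We have extended the PSPACE completeness theorem of Boudou, Herzig and Troquard~\cite{BHT21} to fork-join recursion with a logarithmic toggle number, keeping their semantics of parallel composition.
For fork-join recursion we have also classified all sets of rights operations.
The classification shows a distinction that is invisible in \DlpaPll, where all sixteen sets give the same complexity.
Our conditions are syntactic, and we do not claim that every family of declarations violating them is hard.
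We have not tried to optimise the exponent of $L$, and we have not addressed axiomatisation.

The closest results are the PSPACE bounds for \DlpaPll, for the earlier logic of parallel assignments of Herzig, Maris and Vianey~\cite{HMV19}, and for \Dlpa~\cite{BHST14}.
None of these logics has recursion.
Our treatment of the procedure-free operators in Lemma~\ref{lem:alg} follows the divide-and-conquer algorithm of~\cite{BHST14}.

Organising derivations by their dimension is an established technique.
It underlies Newtonian program analysis~\cite{EKL10}, the linearisation of Datalog programs~\cite{AGT03} and methods for solving Horn clauses~\cite{KGG18}; see~\cite{ELS14} for its history and its relation to space.
The sets $T_j$ of Lemma~\ref{lem:alg} are an instance of this technique, and counting light edges is familiar from~\cite{ST83}.
Our contribution is the bound of Lemma~\ref{lem:dim}, which obtains a small dimension from the separation of rights.

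The EXPTIME completeness of sequential recursion is known for boolean programs~\cite{GY13,Mon22}, and the first two items of Theorem~\ref{th:exp} only transfer it to our language.
The third item is specific to the logic of~\cite{BHT21}.
A similar contrast between restricted and unrestricted recursion is known in hierarchical planning, where totally ordered propositional problems are EXPTIME complete in general and PSPACE complete when tail-recursive~\cite{ABA15}.
Bouajjani and Emmi~\cite{BE12} classify state reachability for recursively parallel programs with isolated tasks by relating them to vector addition systems with recursive transitions.
Their fragments differ in how tasks are created and awaited.
Here that discipline is fixed, and the complexity depends on how recursive calls are composed and on how threads handle their rights over a common set of variables.

\end{document}
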